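# Tracking Minimizers without Curvature: Nearly Tight Dynamic Regret for Distributed Online Aggregative Optimization under Unknown Linear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies online aggregative optimization over a connected network of diameter $\tau-1$, with exact gradients and messages of unrestricted size. The global costs are convex and 1-Lipschitz on a convex subset of the unit ball of $\mathbb R^n$. A sequence of their minimizers follows non-expansive linear dynamics up to a total deviation $C_T$, and each agent observes the matrices with an unknown constant bias. Without any curvature condition, dynamic regret $O(\tau(n^2\ln T+\sqrt n\,C_T\ln^{5/2}T))$ against the minimizers is attainable. If the matrix is constant, no observation is needed and $n^2\ln T$ can be replaced by $(n\ln T)^{3/2}$. On the unit ball, for $n\ge2$ and horizons above a polynomial threshold, both bounds are optimal up to logarithmic factors, and the first is optimal up to a constant when $C_T=0$. Both follow from a general theorem that bounds regret by the cost of randomized sketches of the trajectory. The algorithm is not computationally efficient. Assuming local pseudorandom generators, every polynomial-time algorithm suffers linear regret at polynomial horizons for some time-varying dynamics. For constant dynamics and sharp minima, a polynomial-time algorithm has regret polylogarithmic in $T$ and linear in $C_T$.

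**Keywords:** online optimization; aggregative variable; unknown dynamics; minimax regret; sketching

**MSC:** 68W15; 68W27; 90C25

## 1. Introduction

In distributed online optimization, a group of agents follows the minimizer of a changing cost that none of them knows in full. The problem is called aggregative when the local costs also depend on a network-wide average, such as the center of a robot formation. Gradient tracking methods for this structure were developed in [1,2].

The motion of the minimizer often has a model. For a known non-expansive model, dynamic mirror descent has regret $O(\sqrt T(1+C_T))$, where $C_T$ is the total deviation from the model [3]. A decentralized version is given in [4]. The rate $\sqrt{T(1+C_T)}$, which is optimal against arbitrary comparators, is obtained in [5]. Yang, Wang, Zhang, Lin and Huang [6] combined aggregative costs with unknown, locally observed dynamics, and measured regret against the minimizers. With step size $\eta$, their bound has order $\eta T+(1+C_T)/\eta$. It requires dynamics within $O(\eta)$ of the identity and a linear growth condition on the costs. It also counts the average observation error in $C_T$, so a persistent bias can make it linear in $T$. Unknown dynamics are identified from gradients in [7–9], with guarantees for costs of quadratic or known parametric form.

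A minimizer is a special comparator, because every gradient defines a half-space containing it. For a fixed minimizer, cutting-plane and inverse optimization methods turn this into regret $O(n\ln T)$ [10,11] and $O(n)$ [12]. For identity dynamics with the whole set of minimizers revealed, convex body chasing [13] gives regret $O(\sqrt{n\ln T}(1+C_T))$. These results do not cover a minimizer that moves quickly under an unknown matrix. Then neither the state nor the matrix is visible, and the gradients may never identify them. To my knowledge, no regret bound below $\sqrt T$ was available in that case for general convex costs.

This paper determines the long-horizon minimax regret of that problem up to logarithmic factors, for exact gradients and observation errors that are constant in time. The rate is $\tau(n^2+\sqrt nC_T)$ for time-varying dynamics and $\tau(n^{3/2}+\sqrt nC_T)$ for constant dynamics, where $\tau-1$ is the network diameter. Thus the factor $\sqrt T$ disappears, along with the growth and near-identity conditions. Moreover, a constant unknown matrix costs polynomially less than its $n^2$ entries suggest. The upper bounds rest on a general, computationally inefficient reduction from tracking to sketching. Two further theorems concern computation: one gives an efficient algorithm for constant dynamics with sharp minima, and one gives a conditional impossibility result for time-varying dynamics.

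Sections 2 and 3 fix the tools and the problem. Section 4 states the results, Section 5 gives an example, and Section 6 concludes. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notations

The symbol $\|\cdot\|$ is the Euclidean or operator norm, and a contraction is a matrix of norm at most one. Write $[T]=\{1,\dots,T\}$, $e_i$ for the coordinate vectors, and $\phi^{\mathsf H}$ for the conjugate transpose. The letter $c$ denotes positive absolute constants whose value may change. The unit ball of an $m$-dimensional normed space has an $\eta$-net of size at most $(1+2/\eta)^m$.

### 2.2. Graph Theory

The $N$ agents are the nodes of an undirected graph of diameter $D$, and $\tau=D+1$. Neighbors exchange messages once per round, so information crosses one edge per round. A single learner corresponds to $\tau=1$.

### 2.3. Relative Entropy

Let $\mathrm{KL}$ denote relative entropy. For distributions $P,P'$ with average $\bar P$, put $\mathrm{JS}(P,P')=\frac12\mathrm{KL}(P\|\bar P)+\frac12\mathrm{KL}(P'\|\bar P)$. Then
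$$\tfrac12\mathrm{KL}(P\|Q)+\tfrac12\mathrm{KL}(P'\|Q)=\mathrm{KL}(\bar P\|Q)+\mathrm{JS}(P,P').\tag{1}$$
The inequality $(1+y)\ln(1+y)+(1-y)\ln(1-y)\ge y^2$ gives $2\mathrm{JS}\ge\int\frac{(p-p')^2}{2(p+p')}$ in terms of densities. Completing the square yields, for every bounded measurable $\varphi$,
$$2\,\mathrm{JS}(P,P')\ge\mathbb E_P(\varphi-\varphi^2/2)-\mathbb E_{P'}(\varphi+\varphi^2/2).\tag{2}$$

The following accounting rule will be used. Consider a message made of successive items, each with a format determined by the earlier discrete items. An element of a set of size $M$ *costs* $\ln M$. A vector $w+\rho\xi$, with $\xi$ a fresh standard Gaussian, *costs* $\|w\|^2/(2\rho^2)$. Let $Q$ generate the discrete items uniformly and the vectors as $\rho\xi$. The relative entropy of the message with respect to $Q$ is then its total cost. If the contents are random, it is at most the expected total cost, by convexity.

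## 3. Problem Formulation

As in [6], agent $i$ holds a map $\psi_i:\mathbb R^n\to\mathbb R^d$, and the global cost is
$$f_t(x)=\sum_{i=1}^Nf_{i,t}(x,v(x)),\qquad v(x)=\frac1N\sum_{i=1}^N\psi_i(x).$$
Some sequence of minimizers $x_t^*\in\arg\min_{\mathcal X}f_t$ satisfies
$$x^*_{t+1}=A_tx_t^*+\theta_t,\qquad C_T=\sum_{t<T}\|\theta_t\|.\tag{3}$$
Minimizers need not be unique. In round $t$, agent $i$ chooses $x_{i,t}\in\mathcal X$, receives $f_{i,t}$ and a matrix $A_{i,t}$, and then communicates. The goal is to minimize
$$\mathrm{Reg}(T)=\frac1N\sum_{i=1}^N\sum_{t=1}^T\big(f_t(x_{i,t})-f_t(x_t^*)\big).\tag{4}$$

**Remark 1.** In [6], each agent is charged only its local cost. The two definitions agree when all agents choose the same point, as they do in the algorithms below.

**Assumption 1.** The graph is connected, the agents know $D$ and $T\ge3$, and messages have unrestricted size.

**Assumption 2.** $\mathcal X$ is a known nonempty closed convex subset of the unit ball. The functions $f_{i,t}$ and $\psi_i$ are differentiable, and $f_t$ is convex with $\|\nabla f_t\|\le1$ on $\mathcal X$.

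**Assumption 3.** Each $A_t$ is a contraction, and $A_{i,t}=A_t+B_i$, where the biases $B_i$ are arbitrary and unknown.

The dynamics are called *constant* if the agents know that $A_t$ does not depend on $t$. The observations are then useless, since $B_i=-A_t$ is allowed. The next two assumptions are used only in Theorems 4 and 5, respectively.

**Assumption 4.** For a known $\iota\in(0,1]$, $f_t(x)-f_t(x_t^*)\ge\iota\|x-x_t^*\|$ for all $t$ and $x\in\mathcal X$.

**Assumption 5.** For every integer $s\ge2$ there are $l$ and $\pi:\{0,1\}^l\to\{0,1\}$ with the following property. Draw a uniform seed in $\{0,1\}^k$ and $k^s$ independent uniform $l$-tuples of distinct indices. Let $y_j$ be the value of $\pi$ on the seed bits indexed by the $j$th tuple. No probabilistic polynomial-time algorithm, given the tuples, distinguishes $y$ from uniform bits with advantage above $1/3$ for all large $k$.

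**Remark 2.** Assumption 4 is the growth condition of [6], imposed only on the global cost and only at the minimizer. Assumption 5 is the local pseudorandom generator assumption used by Daniely and Vardi [14]. Assumption 3 allows $A_t$ to change arbitrarily fast, but it does not cover observation errors that vary in time.

## 4. Main Result

The algorithm works with any *system of hypotheses*. This is a set $\mathcal H$ in which each $h$ has a trajectory $u_1(h),\dots,u_T(h)\in\mathcal X$. Before round $t$, all agents know a set $\mathcal H_t$, where $\mathcal H\supseteq\mathcal H_1\supseteq\dots\supseteq\mathcal H_T$. Some $h^*\in\mathcal H_T$ has $u_t(h^*)=x_t^*$ for all $t$.

For problem (3), every agent can compute $\Delta_t=A_{i,t}-A_{i,1}=A_t-A_1$. The *linear system of hypotheses* consists of all tuples
$$h=(A,u_1,\dots,u_T,\vartheta_1,\dots,\vartheta_{T-1}),\qquad\|A\|\le1,\quad u_t\in\mathcal X,\quad\|\vartheta_t\|\le2.$$
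Here $h\in\mathcal H_t$ if $\|A+\Delta_s\|\le1$ and $u_{s+1}=(A+\Delta_s)u_s+\vartheta_s$ for all $s<t$. Put $C(h)=\sum_t\|\vartheta_t\|$. The true hypothesis has $A=A_1$ and $C(h^*)=C_T$.

**Definition 1.** A *sketch of accuracy $\sigma$* consists of distributions $(P_h)_{h\in\mathcal H}$ and $Q$ on a common space, fixed before round 1, with the following property. For every history, every $t$ and every $\|g\|\le1$, some measurable function $Y$ satisfies
$$P_h\big(|Y-\langle g,u_t(h)\rangle|>\sigma\big)\le1/T\quad\text{for all }h\in\mathcal H_t.$$
Its *cost* at $h$ is $\mathrm{KL}(P_h\|Q)$, which is required to be finite.

Let $K=\lceil\log_2T\rceil$. For $0\le k\le K$, fix a sketch $(P^k_h,Q^k)$ of accuracy $\sigma_k=2^{-k}$. For a finitely supported distribution $\mu$ on $\mathcal H$, write $P_\mu^k=\mathbb E_{h\sim\mu}P_h^k$. Put
$$g_s=\nabla f_s(x_s),\qquad r_s(h)=\langle g_s,x_s-u_s(h)\rangle,\qquad S_t=\{s\in[t-1]:s\equiv t\ (\mathrm{mod}\ 2\tau)\}.$$
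Every agent computes
$$V_t=\{h\in\mathcal H_t:r_s(h)\ge0\text{ for all }s\in S_t\},\tag{5a}$$
$$F_t(\mu)=\sum_{s\in S_t}\mathbb E_\mu r_s-63\sum_{k=0}^K\sigma_k\,\mathrm{KL}(P_\mu^k\|Q^k),\tag{5b}$$
$$x_{i,t}=x_t=\mathbb E_{\mu_t}u_t.\tag{5c}$$
Here $\mu_t$ maximizes $F_t$ to within $1/T$ among finitely supported distributions on $V_t$, and all agents select it by the same rule. Convexity gives $r_s(h^*)\ge f_s(x_s)-f_s(x_s^*)\ge0$, so $h^*\in V_t$.

The required gradients arrive in time. In $D$ exchanges the agents flood $\psi_i(x_s)$ and its Jacobian. In $D$ more they flood the partial gradients of $f_{i,s}$ at $(x_s,v(x_s))$. The chain rule then gives $g_s$ before round $s+2\tau$. Treating the residue classes separately is the interleaving device of [15].

**Remark 3.** A sketch need not locate $u_t$. It only has to answer one linear query that is unknown in advance, which is much cheaper. The Littlestone dimension is known to be bounded by one-way communication [16]. Realizable scalar regression is controlled by an integral of sequential fat-shattering dimensions [17], and multilevel entropy regularizers appear in [18]. The difficulty here is that the agents must commit to a vector before the direction $g_t$ is chosen, and (5) never sees the value $r_t(h^*)$. Lemma 1 resolves this. Table 1 compares the resulting bounds.

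**Table 1.** Regret bounds, with the network factor omitted. The lower bounds hold under the conditions of Theorem 3.

| Reference | Dynamics | Costs | Regret |
|---|---|---|---|
| [5] | Known | Convex | $O(\sqrt{T(1+C_T)})$ |
| [6] | Observed, near identity | Aggregative, linear growth | $O(\eta T+(1+C_T)/\eta)$, bias counted in $C_T$ |
| [12] | Fixed minimizer | Convex | $O(n)$ |
| This paper | Varying, observed with constant bias | Aggregative, convex | $\tilde\Theta(n^2+\sqrt nC_T)$ |
| This paper | Constant, unobserved | Aggregative, convex | $\tilde\Theta(n^{3/2}+\sqrt nC_T)$ |

The following lemmas and theorems are proved in Appendices A–I.

**Lemma 1.** Let $\mu,\nu$ be finitely supported on $\mathcal H_t$, let $\|g\|\le1$, and put $r(h)=\langle g,\mathbb E_\mu u_t-u_t(h)\rangle$. If $r\ge0$ on the support of $\nu$, then
$$\mathbb E_\nu r\le126\sum_{k=0}^K\sigma_k\,\mathrm{JS}(P_\nu^k,P_\mu^k)+\frac{441}T.$$

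**Lemma 2.** For every contraction $A\in\mathbb R^{n\times n}$ there is a random pair $(z,\phi)\in\mathbb C\times\mathbb C^n$ with $|z|=\|\phi\|=1$ such that $A^j=n\,\mathbb E[z^j\phi\phi^{\mathsf H}]$ for all integers $j\ge0$.

**Lemma 3.** For $1/(2T)\le\sigma\le1$, the linear system of hypotheses has a sketch of accuracy $\sigma$ and cost at most
$$c\big(n^2\ln T+\sigma^{-1}\sqrt n\,C(h)\ln^{3/2}T\big).$$

**Lemma 4.** For constant dynamics, $n\le T$ and $1/(2T)\le\sigma\le1$, it also has a sketch of accuracy $\sigma$ and cost at most $c\,\sigma^{-2}(n+C(h))\ln^2T$.

**Theorem 1.** Under Assumptions 1 and 2, for any system of hypotheses and any sketches as above, algorithm (5) satisfies
$$\mathrm{Reg}(T)\le442+126\,\tau\sum_{k=0}^K\sigma_k\,\mathrm{KL}(P^k_{h^*}\|Q^k).$$

The next two theorems together are the main result.

**Theorem 2.** Under Assumptions 1–3, a deterministic algorithm that does not know $C_T$ achieves
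$$\mathrm{Reg}(T)\le c\,\tau\big(n^2\ln T+\sqrt n\,C_T\ln^{5/2}T\big).\tag{6}$$
For constant dynamics, there is also such an algorithm with
$$\mathrm{Reg}(T)\le c\,\tau\big(n^{3/2}\ln^{3/2}T+\sqrt n\,C_T\ln^{5/2}T\big).\tag{7}$$

**Theorem 3.** Fix any connected graph, and let $\mathcal X$ be the unit ball. Let $n\ge2$, $C\ge0$ and $T\ge\max\{4\tau^2n^6,\ \tau n(1+C)\}$. For every randomized algorithm, some instance satisfying Assumptions 1–3 with $C_T\le C$ has
$$\mathbb E\,\mathrm{Reg}(T)\ge c\,\tau\big(n^2\ln T+\sqrt n\,C\big).\tag{8}$$
For every randomized algorithm, some such instance with constant dynamics has
$$\mathbb E\,\mathrm{Reg}(T)\ge c\,\tau\big(n^{3/2}+\sqrt n\ln T+\sqrt n\,C\big).\tag{9}$$

**Theorem 4.** Under Assumptions 1–4 with constant dynamics, a deterministic algorithm that does not know $C_T$ achieves
$$\mathrm{Reg}(T)\le c\,\tau\big(n^6\iota^{-3}\ln^2T+n^2\iota^{-2}C_T\ln T\big).$$
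Apart from assembling $g_t$, a round takes $\mathrm{poly}(n,1/\iota,\ln T)$ operations, one projection onto $\mathcal X$, and one projection onto a Euclidean ball in a quadratic norm.

**Theorem 5.** Under Assumption 5, for every integer $s\ge3$ there is $c_s>0$ with the following property. Every randomized algorithm running in time $\mathrm{poly}(n,T)$ has $\mathbb E\,\mathrm{Reg}(T)\ge c_sT$ on instances of arbitrarily large dimension that satisfy Assumptions 1–3 with $N=1$, $C_T=0$ and $T=\Theta(n^s)$.

**Remark 4.** For $C_T=0$ and long horizons, (6) and (8) give the exact order $\tau n^2\ln T$. In fixed dimension $n\ge2$, (9) shows that $\ln T$ is unavoidable even for a constant matrix. On the instances of Theorem 5, (6) is $O(n^2\ln T)=o(T)$, so the obstruction there is purely computational. The lower bounds use costs with non-unique minimizers and make no claim under Assumption 4.

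## 5. An Example

This example is analytical, and no numerical experiment is reported. Consider a variant of the planar escort task of [6]. A target $x_t^*$ moves in the unit disk according to (3), and the robots observe $A_t$ with miscalibrated sensors as in Assumption 3. Robot $i$ stands at $\psi_i(x)=x+\gamma_i$ relative to a virtual leader $x$, where $\sum_i\gamma_i=0$.

Suppose that robot $i$ learns only a closed convex region $Z_{i,t}$ containing the target. This may be a half-plane, or the whole plane when its view is blocked. Put
$$f_{i,t}(x,v)=\frac1{4N}\operatorname{dist}(v,Z_{i,t})^2.$$
Assumption 2 holds and $x_t^*$ is a minimizer. The costs can be flat on large sets, so the growth condition of [6] fails. Theorem 2 still gives regret $O(\tau(\ln T+C_T\ln^{5/2}T))$, for every sensor bias and every pattern of blocked views.

## 6. Conclusions

With exact gradients and constant observation bias, the long-horizon minimax regret against minimizers has been determined up to logarithmic factors in dimension, deviation and network diameter. Several questions remain open: the exact logarithmic powers, the effect of time-varying observation errors, and whether constant dynamics admit an efficient algorithm with polylogarithmic regret without Assumption 4.

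## Appendix A

**Proof of Lemma 1.** Sketch $k$ provides an estimate $\hat r_k$ that is within $\sigma_k$ of $r(h)$ except with probability $1/T$. Define
$$\varphi=\tfrac1{20}\mathbf 1[\hat r_k>2\sigma_k]-\mathbf 1[\hat r_k<-2\sigma_k].$$
When the estimate is accurate,
$$\varphi-\varphi^2/2\ge\tfrac1{21}\mathbf 1[r>3\sigma_k]\quad\text{if }r\ge0,$$
$$\varphi+\varphi^2/2\le\tfrac1{12}\mathbf 1[r>\sigma_k]-\tfrac12\mathbf 1[r<-3\sigma_k].$$
Otherwise these inequalities fail by at most 2 and 1, respectively. Hence (2) gives
$$2\,\mathrm{JS}(P^k_\nu,P^k_\mu)\ge\tfrac1{21}\nu(r>3\sigma_k)-\tfrac1{12}\mu(r>\sigma_k)+\tfrac12\mu(r<-3\sigma_k)-\tfrac3T.\tag{A1}$$
For $0\le y\le2$, summing a geometric series shows that
$$y-1/T\le\sum_{k=0}^K\sigma_k\mathbf 1[\sigma_k<y]\le2y.$$
Multiply (A1) by $\sigma_k$ and sum, using $|r|\le2$:
$$2\sum_k\sigma_k\mathrm{JS}(P^k_\nu,P^k_\mu)\ge\tfrac1{63}\mathbb E_\nu r-\tfrac16\mathbb E_\mu r_++\tfrac16\mathbb E_\mu r_--\tfrac7T.$$
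The two middle terms cancel because $\mathbb E_\mu r=0$. ∎

## Appendix B

**Proof of Lemma 2.** This is a form of the Sz.-Nagy dilation theorem [19]. For $\|A\|<1$ and $|z|=1$, let
$$R(z)=(I-\bar zA)^{-1}+(I-zA^{\top})^{-1}-I=(I-zA^\top)^{-1}(I-A^\top A)(I-\bar zA)^{-1}.$$
The second expression is positive definite. Expanding the first shows that the average of $z^jR(z)$ over the circle is $A^j$ for $j\ge0$. Draw $z$ with density $\operatorname{tr}R(z)/n$. Then draw $\phi$ from an orthonormal eigenbasis of $R(z)$, with probabilities proportional to the eigenvalues.

If $\|A\|=1$, apply this to $\rho A$ and take a subsequential weak limit as $\rho\uparrow1$. The limit exists because the pairs lie in a compact set. ∎

## Appendix C

**Proof of Lemma 3.** For $\epsilon>0$, split $[T]$ greedily into maximal segments $[s,s']$ with $\sum_{s\le r<s'}\|\vartheta_r\|\le\epsilon$. Each segment except the last, together with its outgoing transition, has deviation above $\epsilon$. The number of segments is therefore
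$$J\le1+C(h)/\epsilon.\tag{A2}$$
Take $\epsilon=\sigma\sqrt{n/\ln T}$ and $\eta=1/(32T^3)$.

*Message.* Send $J$ and an approximation $\tilde A$ of $A$ from an $\eta$-net of the contractions. For each segment, send $s$ and an approximation $\tilde u_s$ from an $\eta$-net of the unit ball.

Also send $128n$ independent samples per segment, drawn by Maurey's method [20]. Choose $r\in[s,s')$ with probability $\|\vartheta_r\|/\epsilon$ and put $w=\epsilon\vartheta_r/\|\vartheta_r\|$. With the remaining probability put $(r,w)=(s,0)$. Send $r$ and $w+\epsilon\xi$, at cost at most $\ln T+1/2$.

The total cost is at most $c(n^2+Jn)\ln T$. By (A2), this is the claimed bound.

*Accuracy.* Let $h\in\mathcal H_t$, and let $t$ lie in $[s,s']$. Write $\Phi_r=(A+\Delta_{t-1})\cdots(A+\Delta_r)$, with $\Phi_t=I$, and define $\tilde\Phi_r$ from $\tilde A$ in the same way. Then
$$u_t=\Phi_su_s+\sum_{s\le r<t}\Phi_{r+1}\vartheta_r,\qquad\|\tilde\Phi_r-\Phi_r\|\le(1+\eta)^T-1\le2T\eta.$$
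Let $Y$ be $\langle g,\tilde\Phi_s\tilde u_s\rangle$ plus the average, over the samples of this segment, of
$$\mathbf 1[r<t]\,\langle g,\tilde\Phi_{r+1}(w+\epsilon\xi)\rangle.$$
Its bias is at most $2T\eta(2T-1)+\eta\le1/(8T)\le\sigma/4$. Each sample is a term bounded by $2\epsilon$ plus a conditionally centered Gaussian of variance at most $4\epsilon^2$. It is thus sub-Gaussian with variance proxy $8\epsilon^2$, and
$$\Pr(|Y-\mathbb EY|>\sigma/2)\le2\exp\Big(-\frac{128n\sigma^2}{64\epsilon^2}\Big)=\frac2{T^2}\le\frac1T.\qquad∎$$

## Appendix D

**Proof of Lemma 4.** We construct a message of cost $c(n+C(h))\ln T$ whose estimate has bounded variance, and then repeat it. The matrix $A$ is never sent.

*Sampling an impulse.* Use the segments of (A2) with $\epsilon=1$. On a segment $[s,s']$, put $b_s=u_s$ and $b_r=\vartheta_{r-1}$ for $s<r\le s'$, so that $\sum_r\|b_r\|\le2$. Choose $r$ with probability $\|b_r\|/2$ and put $w=b_r/\|b_r\|$. With the remaining probability put $(r,w)=(s,0)$. For $t$ in the segment and $h\in\mathcal H_t$,
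$$u_t=2\,\mathbb E\big[\mathbf 1[r\le t]A^{t-r}w\big].\tag{A3}$$

*Sampling the matrix.* Independently draw $n$ independent copies $(z_j,\phi_j)$ of the pair in Lemma 2. The same copies serve all segments. Put $W_j=\sqrt{n/j}\,\phi_j$. For each segment, define
$$\kappa_j=n|\phi_j^{\mathsf H}w|^2,\qquad k_j=\max\{1,\lceil\kappa_j\rceil\}\le n,\qquad a_j=\mathbf 1[j\le k_j]\,\frac{\sqrt{jn}\,\phi_j^{\mathsf H}w}{k_j}.$$
Then $|a_j|\le1$.

Condition on $(r,w)$, and let $(z,\phi,\kappa,k)$ denote a generic copy. Since $\sum_{j\le n}\mathbf 1[j\le k]=k$ and $n\mathbb E\phi\phi^{\mathsf H}=I$, we have, for $i\ge0$ and $\|g\|\le1$,
$$\mathbb E\sum_jz_j^ia_jW_j=n\,\mathbb E[z^i\phi\phi^{\mathsf H}w]=A^iw,\tag{A4}$$
$$\sum_j\mathbb E|a_jg^\top W_j|^2=\mathbb E\Big[\frac\kappa k\,n|g^\top\phi|^2\Big]\le1,\tag{A5}$$
$$\mathbb E\,\#\{j:a_j\ne0\}\le\mathbb Ek\le1+\mathbb E\kappa\le2.\tag{A6}$$

*Message.* Send $W_j+\xi_j$ for $j\in[n]$, with $\xi_j$ standard Gaussian in $\mathbb C^n=\mathbb R^{2n}$. This costs $\sum_jn/(2j)\le n(1+\ln n)/2$. Send the segmentation. For each segment, send $r$, the number of nonzero $a_j$, and the corresponding triples $(j,a_j,z_j)$. Here $a_j$ and $z_j$ are rounded, within the unit disk and the unit circle respectively, to precision $\eta=1/(16T^4)$.

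By (A6) and $n\le T$, each segment has expected cost at most $c\ln T$. The total is at most $c(n+C(h))\ln T$.

*Accuracy.* For the segment containing $t$, consider first the unrounded estimate
$$Y_0=2\cdot\mathbf 1[r\le t]\operatorname{Re}\sum_jz_j^{t-r}a_j\,g^\top(W_j+\xi_j).$$
By (A3) and (A4), its mean is $\langle g,u_t\rangle$. Given $(r,w)$, the sum without Gaussian noise has mean of modulus at most one. Its terms are independent, so its variance is at most one by (A5). The noise adds $\mathbb E\sum_j|a_j|^2\|g\|^2\le2$ to the second moment of the real part. Thus $\mathbb EY_0^2\le16$.

Rounding changes $Y_0$ by at most $2nT\eta\sqrt{n+2}\le1/(8T)$ in $L^2$. The rounded estimate therefore has bias at most $\sigma/4$ and variance at most 18.

By Chebyshev's inequality, an average over $\lceil300/\sigma^2\rceil$ independent messages has error at most $\sigma$ with probability at least $3/4$. The median of $\lceil8\ln T\rceil$ independent averages fails with probability at most $1/T$, by Hoeffding's inequality. Adding the costs proves the lemma. ∎

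## Appendix E

**Proof of Theorem 1.** Put $\mathcal H_t=\mathcal H_T$ for $T<t\le T+2\tau$. Let $\Psi_t$ be the supremum of $F_t$ over finitely supported distributions on $V_t$. It is finite, and $\Psi_t\le0$ for $t\le2\tau$.

Fix $t\le T$ and a finitely supported $\nu$ on $V_{t+2\tau}\subseteq V_t$. Write $\mathcal J=\sum_k\sigma_k\mathrm{JS}(P_\nu^k,P_{\mu_t}^k)$. By (1),
$$\Psi_t\ge F_t\Big(\frac{\nu+\mu_t}2\Big)=\tfrac12F_t(\nu)+\tfrac12F_t(\mu_t)+63\mathcal J.$$
Since $F_t(\mu_t)\ge\Psi_t-1/T$, it follows that $F_t(\nu)+126\mathcal J\le\Psi_t+1/T$. On the support of $\nu$ we have $r_t\ge0$, so Lemma 1 gives
$$F_{t+2\tau}(\nu)=F_t(\nu)+\mathbb E_\nu r_t\le\Psi_t+442/T.$$
Hence $\Psi_{t+2\tau}\le\Psi_t+442/T$.

Iterate this along a residue class $S\subseteq[T]$, and evaluate the last objective at the point mass on $h^*$:
$$\sum_{t\in S}r_t(h^*)\le\frac{442|S|}T+63\sum_k\sigma_k\mathrm{KL}(P^k_{h^*}\|Q^k).$$
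Sum over the $2\tau$ classes and use $f_t(x_t)-f_t(x_t^*)\le r_t(h^*)$. ∎

## Appendix F

**Proof of Theorem 2.** Use Lemma 3 at every scale in Theorem 1. Since $\sum_k\sigma_k\le2$ and $K+1\le c\ln T$, this gives (6).

For (7), we may assume $n\le T$, because the regret never exceeds $2T$. Put $\sigma_*=\sqrt{(\ln T)/n}$. Use Lemma 4 when $\sigma_k\ge\sigma_*$ and Lemma 3 otherwise. The weighted sum of costs is at most a constant times
$$\sigma_*^{-1}(n+C_T)\ln^2T+\sigma_*n^2\ln T+\sqrt n\,C_T\ln^{5/2}T,$$
which gives (7). Neither choice of sketches depends on $C_T$. ∎

## Appendix G

**Proof of Theorem 3.** *Step 1: a common scheme.* Put $w=\max\{1,\lceil D/2\rceil\}$, so that $\tau/3\le w\le\tau$. Of two nodes at distance $D$, one has at least half of the agents at distance $\lceil D/2\rceil$ or more. Give the whole cost to this node, and call those agents distant. Take $\psi_i=0$.

Fix the observations, a number $a>0$, disjoint windows $I_1,\dots,I_M$ of $w$ rounds, and unit vectors $p_1,\dots,p_M$. Call a sign pattern $\varepsilon\in\{\pm1\}^M$ *realizable* if some admissible trajectory, consistent with the observations, satisfies $\varepsilon_j\langle p_j,x_t^*\rangle\ge a$ for all $j$ and $t\in I_j$.

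Let $\chi(y)=\int_{-\infty}^y\min\{1,(b/a)_+\}\,db$. Use the cost $\chi(a-\varepsilon_j\langle p_j,x\rangle)$ on $I_j$ and the zero cost elsewhere. These costs satisfy Assumption 2, and a realizing trajectory minimizes all of them.

Draw the signs uniformly. A distant agent's decisions during $I_j$ are independent of $\varepsilon_j$. Each such decision has $\varepsilon_j\langle p_j,x_{i,t}\rangle\le0$, and hence cost at least $a/2$, with probability at least $1/2$. If at least three quarters of the patterns are realizable, this happens together with realizability with probability at least $1/4$. All regret terms are nonnegative, so some realizable pattern has
$$\mathbb E\,\mathrm{Reg}(T)\ge Mwa/16.\tag{A7}$$
In Steps 2–4 the dynamics are constant and all observations are zero. In Steps 3–5, $C_T=0$.

*Step 2: the term $\sqrt nC$.* Take $A=I$ and $1+\lfloor C/2\rfloor$ phases. In each phase, the trajectory rests at a fresh point of $\{\pm n^{-1/2}\}^n$, and each coordinate receives one window. Then $C_T\le C$, at most $\tau n(1+C)$ rounds are used, and $Ma\ge\sqrt nC/2$.

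*Step 3: the term $n^{3/2}$.* Let $k$ be the largest odd integer with $2k\le n$, and arrange the signs in a $k\times k$ matrix $\varepsilon$. For an absolute constant $c_0$, at least three quarters of these matrices have norm at most $c_0\sqrt k$ [21, Theorem 4.4.5]. For these, put $V=\varepsilon/(c_0\sqrt k)$. The map $Zy=(Vy,(I-V^\top V)^{1/2}y,0)$ is an isometry into $\mathbb R^n$.

The cyclic shift of $\mathbb R^k$ has determinant one, so it equals $e^S$ for a skew matrix $S$ with $\|S\|\le\pi$. Put
$$L=\lceil2\pi w\sqrt k\rceil,\qquad U=e^{S/L},\qquad A=ZUZ^\top,\qquad x_t^*=ZU^{t-1}e_1.$$
Window $(i,j)$ starts at $1+L((i-1)k+j-1)$ and tests coordinate $i$. During this window, $U^{t-1}e_1$ is within $\pi w/L\le1/(2\sqrt k)$ of $e_j$. Therefore $\varepsilon_{ij}\langle e_i,x_t^*\rangle\ge1/(2c_0\sqrt k)$. This uses $k^2L\le T$ rounds and gives $Ma\ge cn^{3/2}$.

*Step 4: the term $\sqrt n\ln T$.* Put $m=\lfloor\log_5\sqrt T\rfloor\ge c\ln T$. For every positive integer $q$ and all signs $\varepsilon_1,\dots,\varepsilon_m$, there is an angle $\alpha$ with
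$$0\le\alpha\le\frac\pi{2q},\qquad\varepsilon_j\cos(5^jq\alpha)\ge\frac1{\sqrt2}\quad(j\in[m]).\tag{A8}$$
Indeed, the $j$th condition holds on closed intervals of length $\pi/(2\cdot5^jq)$ that repeat with period four times that length. Every interval five times as long contains one, so the intervals can be chosen nested.

Take $k=\lfloor n/2\rfloor$ coordinate planes and $q=8wk$. Let $A$ rotate each plane by an angle encoding its own $m$ signs through (A8). Start with amplitude $k^{-1/2}$ on the first axis of each plane. Test that axis of plane $i$ in the windows starting at $1+5^jq+(i-1)w$.

The extra phase in these windows is at most $\pi/16$, so $a=1/(2\sqrt k)$ is admissible. At most $9wk\sqrt T\le T$ rounds are used, and $Ma\ge c\sqrt n\ln T$. Taking the largest of the bounds from Steps 2–4 in (A7) proves (9).

*Step 5: the term $n^2\ln T$.* For $n<6$, Step 4 suffices. Otherwise put $k=\lfloor n/6\rfloor$, and choose three orthogonal copies $E_0,E_1,E_2$ of $\mathbb R^{2k}$ in $\mathbb R^n$.

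A hidden matrix $G$ maps $E_1$ to $E_2$ by an orthogonal matrix $O$ and vanishes on $E_1^\perp$. Each public matrix $\hat A_t$ is either zero, or maps one of $E_0,E_2$ isometrically to one of $E_0,E_1$ and vanishes on the orthogonal complement. The two maps have orthogonal domains and orthogonal ranges, so $A_t=G+\hat A_t$ is a contraction. All agents observe $\hat A_t$, which corresponds to $B_i=-G$.

A state in $E_0$ can be held fixed. By routing it along $E_0\to E_1\to E_2\to E_1\to\dots\to E_2\to E_0$, we can also apply any product of public orthogonal matrices and $b$ copies of $O$, in $2b+1$ rounds.

For each $(i,j)\in[k]^2$, encode $m$ signs in an angle $\alpha_{ij}$ by (A8) with $q=k$. Put $V_{ij}=\sin(\alpha_{ij}/2)$. Then $\|V\|\le\pi/4$, and
$$O=\begin{pmatrix}(I-VV^\top)^{1/2}&V\\V^\top&-(I-V^\top V)^{1/2}\end{pmatrix}$$
is symmetric and orthogonal. Following amplitude amplification [22], consider
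$$\Gamma=(2e_ie_i^\top-I)\,O\,(I-2e_{k+j}e_{k+j}^\top)\,O.$$
On the plane spanned by $e_i$ and $Oe_{k+j}$, this is a product of two reflections, hence a rotation. Since $\langle e_i,\Gamma e_i\rangle=1-2V_{ij}^2=\cos\alpha_{ij}$, we have $\langle e_i,\Gamma^be_i\rangle=\cos(b\alpha_{ij})$. Both $\Gamma$ and $\Gamma^{-1}$ take five rounds.

Start at $e_i\in E_0$ and apply $\Gamma$ repeatedly. After $5^bk$ applications, for each $b\in[m]$, pause for one window testing $e_i$. Then undo all applications and move to the starting vector of the next entry.

The public schedule does not depend on the signs. It takes at most $k^2(10k5^m+mw+1)\le\tau n^3\sqrt T\le T$ rounds. Here $M=k^2m$ and $a=1/\sqrt2$. Together with Step 2, (A7) proves (8). ∎

## Appendix H

**Proof of Theorem 4.** Along each residue class modulo $2\tau$, the minimizers follow $A^{2\tau}$ with deviation at most $C_T$. It therefore suffices to treat a single learner without delay. We may assume $T\ge n/\iota$, since otherwise the bound exceeds $2T$.

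The algorithm predicts from its own past decisions by the online Newton step [23], whose self-bounding use follows [11]. It corrects the inherited errors by betting on sinusoids, in the spirit of [24].

*Algorithm.* Put $\beta=\iota/(200n)$, $m=\lceil30\beta^{-2}\ln T\rceil$ and $\gamma=\beta/\sqrt n$. Let $\mathcal A$ consist of the sequences $a(j)=\pm\cos(j\alpha)e_i$ and $a(j)=\pm\sin(j\alpha)e_i$, where $\alpha$ ranges over $\lceil2\pi m/\beta\rceil$ equally spaced angles. Since $T\ge\max\{3,n/\iota\}$, we have $|\mathcal A|\le T^{29}$.

Set $x_s=0$ for $s\le0$, and let $p_t=m^{-1/2}(x_{t-1};\dots;x_{t-m})$. In round $t$, compute
$$\tilde x_t=M_tp_t+y_t,\qquad x_t=\Pi_{\mathcal X}(\tilde x_t),\qquad\tilde g_t=(g_t+o_t)/2.$$
Here $o_t$ is the unit vector along $\tilde x_t-x_t$, or zero if these points agree. This is the constraint reduction of [25].

With $M_1=0$, $G_t=\tilde g_tp_t^\top$, and matrices treated as vectors, put $H_t=I+\sum_{s\le t}G_sG_s^\top$. Let $M_{t+1}$ be the projection, in the $H_t$-norm, of $M_t-\gamma^{-1}H_t^{-1}G_t$ onto the Frobenius ball of radius $\sqrt n$.

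For each $s\ge1$ and $a\in\mathcal A$, a bettor is active in the rounds $s+j\le T$ with $j\in[m]$. Its wealth follows
$$\omega_1=T^{-30},\qquad\omega_{j+1}=\omega_j\big(1-\beta(\ell_j+\beta)\big),\qquad\ell_j=\langle\tilde g_{s+j},a(j)\rangle.$$
It contributes $\beta\omega_ja(j)$ in round $s+j$, and $y_t$ is the sum of all contributions in round $t$. The operation count is as stated.

*Decomposition.* Put $\delta_t=x_t^*-x_t$ and $\rho_t=\langle\tilde g_t,\tilde x_t-x_t^*\rangle$. Both $\langle g_t+o_t,\tilde x_t-x_t\rangle$ and $\langle o_t,x_t-x_t^*\rangle$ are nonnegative. Hence
$$2\rho_t\ge f_t(x_t)-f_t(x_t^*)\ge\iota\|\delta_t\|.\tag{A9}$$
Set $x_s^*=0$ for $s\le0$, which adds at most one to the deviation. Let $M^*=m^{-1/2}(A,\dots,A^m)$, which lies in the Frobenius ball. Unrolling (3) for $j$ steps and averaging over $j\in[m]$ gives
$$x_t^*=M^*p_t+d_t+\zeta_t,\qquad d_t=\frac1m\sum_{j=1}^mA^j\delta_{t-j},\qquad\sum_t\|\zeta_t\|\le m(1+C_T).$$
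With $q_t=\langle\tilde g_t,(M_t-M^*)p_t\rangle$, it follows that
$$\rho_t=q_t+\langle\tilde g_t,y_t-d_t-\zeta_t\rangle.\tag{A10}$$

*The bettors.* Let $\omega$ be a bettor's final wealth. Telescoping, and using $\ln(1-y)\ge-y-y^2$ for $|y|\le1/2$, gives
$$\sum_j\beta\omega_j(\ell_j+\beta)=\omega_1-\omega,\qquad\ln(\omega/\omega_1)\ge-\beta\sum_j\ell_j-3\beta^2m.$$
For $0\le b\le\beta$, we have $(b/\beta)\ln\omega\le\omega$. Since also $\ln(1/\omega_1)\le\beta^2m$,
$$\sum_j(\beta\omega_j-b)\ell_j+\beta^2\sum_j\omega_j\le T^{-30}+4b\beta m.\tag{A11}$$

By Lemma 2, $A^j\delta_s=\mathbb E\operatorname{Re}(z^jw)$, where $w=n\phi\phi^{\mathsf H}\delta_s$ satisfies $\mathbb E\|w\|\le\sqrt n\|\delta_s\|$. Round $z$ to the grid and expand in coordinates. This gives weights $b_a\ge0$ with
$$\sum_ab_a\le\frac{2n\|\delta_s\|}m\le\beta,\qquad\Big\|\frac{A^j\delta_s}m-\sum_ab_aa(j)\Big\|\le\frac{\beta\sqrt n\|\delta_s\|}m\quad(j\in[m]).$$
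Summing (A11) over $a$ and $s$ yields
$$\sum_t\langle\tilde g_t,y_t-d_t\rangle+\beta\sum_t\|y_t\|\le1+9n\beta\sum_t\|\delta_t\|.\tag{A12}$$

*The Newton step.* The projection inequality gives
$$\|M_{t+1}-M^*\|_{H_t}^2\le\|M_t-M^*\|^2_{H_{t-1}}+q_t^2-2q_t/\gamma+\gamma^{-2}\|G_t\|^2_{H_t^{-1}}.$$
Sum this, using $\sum_t\|G_t\|^2_{H_t^{-1}}\le\ln\det H_T\le mn^2\ln(1+T)$ and $|q_t|\le2\sqrt n$:
$$\sum_tq_t\le\beta\sum_t|q_t|+1+\frac{mn^2}{2\gamma}\ln(1+T).\tag{A13}$$

By (A10), $|q_t|\le\rho_t+\|y_t\|+\|d_t\|+\|\zeta_t\|$. Also $\sum_t\|d_t\|\le\sum_t\|\delta_t\|$. Insert (A12) and (A13) into (A10). The terms in $\|y_t\|$ cancel, leaving
$$\sum_t\rho_t\le\beta\sum_t\rho_t+10n\beta\sum_t\|\delta_t\|+2+2m(1+C_T)+\frac{mn^2}{2\gamma}\ln(1+T).$$
By (A9), the first two terms total at most $\frac12\sum_t\rho_t$. Absorb them on the left, substitute the parameters, and apply (A9) once more. ∎

## Appendix I

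**Proof of Theorem 5.** Take $l$ and $\pi$ from Assumption 5. Use the three registers of Appendix G, Step 5, each now with basis $e_{(i,b)}$ for $i\in[k]$ and $b\in\{0,1\}^l$. Thus $n=3\cdot2^lk$. The hidden permutation $O$ flips the first bit of $b$ exactly when seed bit $i$ equals one.

Start at $p=e_{(1,0)}\in E_0$ and process the tuples in order. Conjugating $O$ by public permutations, $l$ calls load the seed bits of a tuple into $b$. A public diagonal matrix multiplies by $(-1)^{\pi(b)}$, and $l$ further calls erase the bits. Each tuple takes $4l+1$ rounds, so put $T=(4l+1)k^s+1$.

After tuple $j$, the state is $\varepsilon_jp$ with $\varepsilon_j=(-1)^{y_1+\dots+y_j}$. Test it for one round with the cost of Step 1 and $a=1$. The instance has $C_T=0$, and the learner's entire input is computable in polynomial time from the tuples and $y$.

Suppose that a polynomial-time learner has expected regret at most $k^s/32$ on all these instances, for all large $k$. Given a challenge string $y$, simulate the learner and count the tests with $\varepsilon_j\langle p,x_t\rangle\le0$.

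If $y$ comes from a seed, this count is at most $2\,\mathrm{Reg}(T)$. By Markov's inequality, it reaches $k^s/4$ with probability at most $1/4$. If $y$ is uniform, each test is counted with conditional probability at least $1/2$. By Azuma's inequality, the count then reaches $k^s/4$ with probability tending to one. This contradicts Assumption 5.

Hence, for infinitely many $k$, some instance has expected regret above $k^s/32\ge T/(32(4l+2))$. ∎
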